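# The Number of Audits in Network Auctions and a Generalization of PVCG

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network auction, agents bid for one item and decide whether to tell their neighbors about the sale. Xiao, Lin, Khoussainov, and Song showed that a truthful, individually rational, and weakly budget balanced mechanism can be efficient if agents cannot overbid. If they can overbid, no deterministic mechanism of this kind guarantees a constant fraction of the highest valuation. We study the range between these two results. The seller may audit some agents, and an audit reveals only whether the agent overbid. Let $d$ bound the number of agents who lie on all paths from the seller to any one bidder. For deterministic mechanisms with the three properties above and for $1/d\le\varepsilon<1$, the number of audits necessary and sufficient to guarantee a $1-\varepsilon$ fraction of the highest valuation is
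$$\frac{\ln(\varepsilon d)}{\ln(1/(1-\varepsilon))}\pm O(1/\varepsilon).$$
Exact efficiency requires exactly $d-1$ audits. For fixed $\varepsilon$, resisting false-name attacks raises the number from $\Theta(\log d)$ to $\Omega(\sqrt d)$. If truthfulness is required only in expectation, one random audit gives exact efficiency.

## 1 Introduction

A seller in a social network reaches most potential buyers only through other buyers. These intermediaries can remove competitors by staying silent, so an auction must make it worthwhile for them to spread the news. Li et al. [11] introduced this model and designed the information diffusion mechanism (IDM), which is individually rational (IR), incentive compatible (IC), and weakly budget balanced (WBB). No mechanism with these three properties is efficient [10, 12].

Several ways around this obstacle have been studied. Takanashi et al. [12] guarantee any fixed fraction of the optimal welfare, with a worst-case deficit that grows linearly in the number of agents. Zhang et al. [14] avoid a deficit by randomizing, and obtain a welfare guarantee with an additive error for bounded valuations. Xiao, Lin, Khoussainov, and Song [13] relax the incentive constraint. Their participation VCG mechanism (PVCG) is IR, WBB, efficient, and *weakly* incentive compatible (WIC): nobody gains by underbidding or by hiding neighbors. Fang et al. [7] use a related relaxation for several items. In the other direction, [13] shows that under full IC, no deterministic IR and WBB mechanism guarantees a constant fraction of the optimum.

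Thus the efficiency of PVCG rests on the prevention of overbidding. A seller might prevent it by checking evidence, such as a resale order that supports a bid. Such checks are costly, and PVCG may need one for every intermediary between the seller and the winner. We ask how far this number can be reduced.

Verification has a long history in mechanism design, including partial [9], probabilistic [3], and costly [2] verification. The closest work is that of Fotakis, Tzamos, and Zampetakis [8], from whom we take the idea of counting the agents selected for verification. They study randomized voting without money, and their bounds are logarithmic in the number of outcomes. In our problem money is available, and the obstacles are diffusion and budget balance. To our knowledge, the number of verifications has not been studied for network auctions.

**Contributions.** We use the single-item model of [13] and add one ability: after seeing the reports, the seller may test selected agents for overbidding. Testing nobody gives IC, and testing everybody gives WIC. Below, all mechanisms are truthful, IR, and WBB. They are deterministic unless stated otherwise. We write $d$ for the depth of the network (Section 2) and put $\rho=1/(1-\varepsilon)$.

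1. We prove that a mechanism guaranteeing a $1-\varepsilon$ fraction of the highest valuation must audit at least $\log_\rho(\varepsilon d/1200)-1$ agents on some profile. An efficient mechanism must audit $d-1$ agents, so PVCG cannot be improved in this respect. Both bounds hold on paths and allow arbitrary fines. See Theorems 1 and 2.

2. We design the $\varepsilon$-PVCG mechanism, which achieves this fraction on all networks. For $\varepsilon d\ge1$ it audits at most $\lceil\log_\rho(6\varepsilon d)\rceil$ agents. It uses no fines, runs in polynomial time, and earns at least the revenue of IDM. For fixed $\varepsilon$, the two bounds differ by an additive constant. Even a single audit reduces the approximation ratio from unbounded to $O(d)$. See Theorem 3 and Corollary 1.

3. We show that determinism matters. A randomized version of PVCG is efficient and truthful in expectation with one audit. See Theorem 4.

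4. We prove that, for fixed $\varepsilon$, resisting replicas placed in series requires $\Omega(\sqrt d)$ audits. We also show that $d-1$ audits suffice against all false-name attacks. See Theorems 5 and 6.

Table 1 summarizes the results.

**Table 1.** Audits for truthful, IR, and WBB mechanisms, with $\varepsilon\in(0,1)$ fixed.

| Class of mechanisms | Fraction of optimum | Necessary | Sufficient |
|---|---|---|---|
| deterministic | $1$ | $d-1$ | $d-1$ |
| deterministic | $1-\varepsilon$ | $\log_\rho d-O(1)$ | $\log_\rho d+O(1)$ |
| deterministic, false-name-proof | $1-\varepsilon$ | $\Omega(\sqrt d)$ | $d-1$ |
| truthful in expectation | $1$ | – | $1$ |

## 2 The Model and Basic Definitions

A seller $s$ offers one item to the agents $N=\{1,\dots,n\}$ and informs a set $r_s\subseteq N$. Agent $i$ has a type $a_i=(v_i,r_i)$, where $v_i\ge0$ is her valuation and $r_i$ is the set of neighbors she can inform. She reports $a'_i=(v'_i,r'_i)$ with $r'_i\subseteq r_i$.

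The *spreading graph* of a profile $a'$ has edges from $s$ to the members of $r_s$ and from each $i$ to the members of $r'_i$. An agent is *activated* if she is reachable from $s$. Only activated agents take part in the auction. On a path we omit edges pointing back toward the seller, as in [13].

For every network and profile, a mechanism chooses a winner and payments $m(i)$, which may be negative. The utility of $i$ is $u_i(a')=\pi(i)v_i-m(i)$, where $\pi(i)=1$ for the winner and $\pi(i)=0$ otherwise. The mechanism is **IR** if a truthful agent never has negative utility. It is **WBB** if the revenue $\sum_i m(i)$ is never negative.

Let $H$ be the highest bid. Let $h_i$ be the highest bid among the agents who remain activated when $i$ is removed, which is $H(a'_{-[i]})$ in [13]. The maximum of an empty set of bids is $0$. The *participation reward* of [13] equals
$$prwd_i=(v'_i-h_i)^+,\qquad\text{where } x^+=\max\{x,0\}.$$

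**Definition 1 (Depth).** Agent $i$ is an *ancestor* of an activated agent $j\ne i$ if every directed path from $s$ to $j$ contains $i$. The *depth* $\mathrm{dep}(j)$ is one plus the number of ancestors of $j$. The depth of a profile is the largest depth of an activated agent.

We use three standard facts. They follow by considering simple paths from $s$.

- **(F1)** If $j\neq i$ is activated and $v'_j>h_i$, then $i$ is an ancestor of $j$.
- **(F2)** The ancestors of $j$ form a chain under the ancestor relation. They have depths $1,\dots,\mathrm{dep}(j)-1$, and each bids at most $h_j$.
- **(F3)** The report of $i$ does not affect $h_i$, her set of ancestors, or $h_j$ for any ancestor $j$. If $i$ reports more neighbors, then activated agents stay activated and gain no ancestors.

**Definition 2 (Approximate Efficiency).** Let $0\le\varepsilon<1$ and $\rho=1/(1-\varepsilon)$. A mechanism is *$(1-\varepsilon)$-efficient* if the winner always bids at least $H/\rho$.

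An *audit* of agent $i$ returns one bit. She *passes* if $v'_i\le v_i$ and *fails* otherwise. A mechanism with audits selects a set $A(a')$ of activated agents to audit. Its allocation, payments, and utilities refer to the outcome when all of them pass.

**Definition 3 (Incentive Compatibility with Audits).** A mechanism is *incentive compatible with audits (AIC)* if
$$u_i(a_i,a'_{-i})\ \ge\ u_i(a'_i,a'_{-i})$$
for every type $a_i$, every $a'_{-i}$, and every report $a'_i$ such that $v'_i\le v_i$ or $i\notin A(a'_i,a'_{-i})$.

If nobody is ever audited, AIC is IC. If all activated agents are always audited, it is the WIC of [13].

The definition constrains only the deviations that go undetected. It is therefore necessary for truthfulness under any system of fines. It also covers sequential audits, by taking $A(a')$ to be the set examined when every answer is "pass". Our own mechanisms satisfy more than the definition asks: truth-telling is dominant even though a failing agent merely receives nothing.

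**Definition 4 (Audit Number).** For $n\ge d\ge2$, let $k^*(d,\varepsilon)$ be the least $k$ such that some deterministic, IR, WBB, AIC, and $(1-\varepsilon)$-efficient mechanism audits at most $k$ agents on every profile of depth at most $d$.

Our bounds hold for every $n\ge d$, so we omit $n$ from the notation.

## 3 Efficiency and the Number of Audits

In this section, fix a deterministic, IR, WBB, AIC, and $(1-\varepsilon)$-efficient mechanism.

Consider a path that starts at $s$ and has $t+1$ agents. The last agent bids $T$. The first $t$ agents are called *intermediaries* and bid $b=(b_1,\dots,b_t)$. In each argument, we fix one $T$ that exceeds $\rho\max_i b_i$ for all the vectors $b$ used. Let $R_i(b)$ be the amount received by the $i$-th intermediary.

**Lemma 1.** *On such a path the last agent wins, and the following hold.*

*(a) $R_i(b)\ge0$ for all $i$, and $\sum_iR_i(b)\le\rho\max_i b_i$.*

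*(b) $R_i(b)\ge b_i-\rho\max_{j<i}b_j$.*

*(c) If intermediary $i$ is not audited at $b$, then $R_i(0,b_{-i})\ge R_i(b)$.*

*Proof.* Only the last agent bids at least $T/\rho$, so she wins. IR gives $R_i(b)\ge0$.

We next adapt the deviation used in [13, Theorem 2]. Regard the profile as truthful. Take any agent on the path, with valuation $v$, and let $\beta$ be the highest bid before her. We claim that her utility is at least $v-\rho\beta$. If $v\le\rho\beta$, this follows from IR. Otherwise, let her report $(x,\emptyset)$ with $\rho\beta<x\le v$. She then wins by approximate efficiency. She pays at most $x$, by IR for the type $(x,\emptyset)$. This report is not an overbid, so AIC shows that her truthful utility is at least $v-x$. Letting $x$ decrease to $\rho\beta$ proves the claim.

For an intermediary, the claim is (b). For the last agent, it says that she pays at most $\rho\max_i b_i$, and WBB then gives (a).

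For (c), let intermediary $i$ have valuation $0$. By bidding $b_i$ she receives $R_i(b)$ without being audited. AIC gives the inequality. ∎

We first show that exact efficiency leaves no room to save an audit.

**Theorem 1.** *$k^*(d,0)\ge d-1$. Moreover, $k^*(d,\varepsilon)\ge1$ for every $\varepsilon<1$.*

*Proof.* Let $\rho=1$. For every $b$, the lower bounds $R_i(b)\ge(b_i-\max_{j<i}b_j)^+$ add up to $\max_i b_i$. By Lemma 1(a), all of them are equalities. For $b=(1,2,\dots,d-1)$ we obtain $R_i(b)=1$ and $R_i(0,b_{-i})=0$ for every $i$. By Lemma 1(c), all $d-1$ intermediaries are audited.

The second statement is the impossibility result of [13]. With one intermediary, Lemma 1 gives $R_1(0)=0$ and $R_1(1)\ge1$. Hence she is audited when she bids $1$. ∎

When $\varepsilon>0$, the seller can collect spare money and spend it to avoid audits. By Lemma 1(c), exempting an agent at some bid means paying her even when she bids zero. The next proof hides each positive bid among many zero bids. A mechanism that often exempts the positive bidder must then pay many agents on the profile where that bid is absent.

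**Theorem 2.** *For all $d\ge2$ and $0<\varepsilon<1$,*
$$k^*(d,\varepsilon)\ \ge\ \log_\rho(\varepsilon d/1200)-1 .$$

*Proof.* Suppose the mechanism audits at most $k$ agents on profiles of depth at most $d$. We show that $d\le1200\rho^{k+1}/\varepsilon$. Put
$$q=\lfloor1/\varepsilon\rfloor,\quad K=k+q,\quad M=d-1-K,\quad\sigma=\rho^{-1/3},\quad Z=3/\varepsilon .$$
Since $\rho\ge1+\varepsilon$, we have
$$K+1\le\frac{1+(k+1)\varepsilon}{\varepsilon}\le\frac{\rho^{k+1}}{\varepsilon}.\tag{1}$$
If $M\le0$, we are done. Assume $M>0$. From $\varepsilon=1-\sigma^3\le3(1-\sigma)$ we get $\sum_{\ell\ge0}\sigma^\ell\le Z$.

*The random profile.* The intermediaries form $K$ consecutive blocks, numbered $\ell=0,\dots,K-1$ starting from the seller. Block $\ell$ has $n_\ell=\lceil M\sigma^\ell/Z\rceil$ agents. Including the last agent, the path has at most $M+K+1=d$ agents. Define
$$g_\ell=\sigma^{-2\ell},\qquad y_{-1}=0,\qquad y_\ell=\rho y_{\ell-1}+g_\ell,\qquad\delta_\ell=\frac{q\sigma^\ell}{2Z}.$$
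Then $\delta_\ell\le1/6$ and $\sum_\ell\delta_\ell\le q/2$. The $y_\ell$ increase, and
$$y_{K-1}=\rho^{K-1}\sum_{\ell<K}\sigma^\ell\le\rho^{K-1}Z .$$

Choose the bids independently for each block. With probability $\delta_\ell$, block $\ell$ is *idle*: all its agents bid $0$. Otherwise, one uniformly random member is *raised* and bids $y_\ell$, while the other members bid $0$. Let $f_\ell$ be the probability that the raised member of block $\ell$ is not audited, given that the block is not idle.

*Few audits force many exemptions.* Counting only the audits of raised agents gives
$$k\ \ge\ \sum_\ell(1-\delta_\ell)(1-f_\ell)\ \ge\ K-\frac q2-\sum_\ell f_\ell .$$
Therefore
$$\sum_\ell f_\ell\ge q/2.\tag{2}$$

*Exemptions cost money.* Fix the bids outside block $\ell$. Suppose that a member $i$ of the block is not audited when she is raised. All bids before her are at most $y_{\ell-1}$, so she then receives at least $g_\ell$ by Lemma 1(b). By Lemma 1(c), she also receives at least $g_\ell$ when the block is idle. The idle profile is the same for all such members $i$.

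Now average over the other blocks, which are independent of block $\ell$. Given that block $\ell$ is idle, its members receive in expectation at least $n_\ell f_\ell g_\ell$ in total. All amounts received are nonnegative, so Lemma 1(a) yields
$$\sum_\ell\delta_\ell n_\ell f_\ell g_\ell\ \le\ \rho y_{K-1}\ \le\ \rho^KZ .$$
Our parameters satisfy $\delta_\ell n_\ell g_\ell\ge qM/(2Z^2)$ for every $\ell$. Together with (2), this gives
$$M\le4\rho^KZ^3/q^2 .$$

Finally, $q\ge1/(2\varepsilon)$ and $\rho^{q-1}\le\bigl(1+\frac{\varepsilon}{1-\varepsilon}\bigr)^{(1-\varepsilon)/\varepsilon}\le e$. Hence $M\le432e\,\rho^{k+1}/\varepsilon$. Adding (1), we obtain $d\le(432e+1)\rho^{k+1}/\varepsilon\le1200\rho^{k+1}/\varepsilon$. ∎

## 4 Incentive Compatibility with Few Audits

We now match Theorem 2 on arbitrary networks by changing PVCG in two ways. First, prices are marked up by the factor $\rho$, which creates a surplus. A multiplicative preference for earlier agents also appears in [12]. Second, the surplus finances a guaranteed payment for each agent. Like a redistribution rebate [4], this payment does not depend on the agent's own bid. We use it as a floor under her reward, so that only agents who claim more than the floor need an audit.

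**Definition 5 (Prices and Holders).** Process the activated agents in order of increasing depth. Let $z_i$ be the bid of the deepest holder among the ancestors of $i$, or $0$ if there is none. The *price* of $i$ is
$$p_i=\max\{h_i,\rho z_i\}.$$
Agent $i$ is a *holder* if $v'_i>p_i$.

An agent can change which later agents are holders, both through her bid and through her neighbors. Her floor must not be open to such manipulation, so we compute it from a different set of agents.

**Definition 6 (Witnesses).** An activated agent $j\ne i$ is a *witness* for $i$ if

- **(W1)** no ancestor of $j$ other than $i$ bids more than $v'_j$, and
- **(W2)** some activated agent other than $i$ bids more than $\rho v'_j$.

A set of agents is *separated* if it can be ordered so that each bid is at least $\rho$ times the preceding one.

Put $\kappa=(\rho-1)/(\rho+1)$. Fix in advance weights $w_1\ge w_2\ge\dots\ge0$ with $\sum_tw_t\le1$.

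**Definition 7 (Floors).** The *floor* $c_i$ of an activated agent $i$ is the maximum of $0$ and the numbers
$$\min\Bigl\{\ \frac1\rho\min_{j\in S}v'_j-p_i,\ \ \ w_{\mathrm{dep}(i)}\,\kappa\sum_{j\in S}v'_j\ \Bigr\},\tag{3}$$
where $S$ ranges over the nonempty separated sets of witnesses for $i$.

> **The $\varepsilon$-PVCG Mechanism:**
> If there is a holder and the deepest holder bids at least $H/\rho$, she wins. Otherwise, the highest bidder with the smallest index wins. The winner pays her price. Every other activated agent $i$ receives $\max\{c_i,\ v'_i-p_i\}$, and she is audited exactly when $v'_i-p_i>c_i$. An agent who fails her audit receives nothing, and the rest of the outcome is unchanged.

For $\varepsilon=0$ we have $p_i=h_i$ and $c_i=0$. The mechanism is then PVCG, with an audit of every loser who has a positive participation reward.

The floors can be computed in polynomial time. Start with a highest-bidding witness, and repeatedly add a highest-bidding remaining witness whose bid is at most $1/\rho$ times the last one. Each prefix of this list dominates, bid by bid, every separated set of witnesses of the same size. So only the prefixes need to be tried in (3).

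**Example 1.** Let $\rho=2$ and $w_1=\dots=w_5=1/5$. Take a path with bids $0,1,30,90,200$. The prices are $0,0,2,60,180$, and the last agent wins. The four losers have floors $8,8,6,0$ and receive $8,8,28,30$. The revenue is $106$. Only the third and fourth agents are audited. The second agent has a positive participation reward, but her floor covers it.

We begin the analysis with the structure of the holders.

**Lemma 2.** *Every holder is equal to, or an ancestor of, any given highest bidder. List the losing holders by depth as $e_1,\dots,e_{L-1}$, and let $e_L$ be the winner. Let $x_l$ and $P_l$ be the bid and the price of $e_l$. Then $x_L\ge H/\rho$ and $P_l\le x_l$ for all $l$. For $l<L$,*
$$P_{l+1}\ge\rho x_l\qquad\text{and}\qquad x_{l+1}>\rho x_l .$$

*Proof.* A holder $i$ satisfies $H\ge v'_i>h_i$, so the first statement follows from (F1). By (F2), the holders form a chain. The inequalities for holders follow from Definition 5, and the allocation rule gives $x_L\ge H/\rho$.

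It remains to consider a winner chosen by the second rule. In this case every holder bids less than $H/\rho$, so the winner is not a holder and $H\le P_L$. Both terms that define $P_L$ are at most $H$. Hence $P_L=x_L=H$, and this exceeds $\rho x_{L-1}$ if $L\ge2$. ∎

**Lemma 3.** *The $\varepsilon$-PVCG is IR, and truth-telling is a dominant strategy. In particular, it is AIC.*

*Proof.* Fix the other reports and an activated agent $i$. By (F3), her report affects neither $p_i$ nor $\mathrm{dep}(i)$. Conditions (W1) and (W2) ignore her bid. Again by (F3), her set of witnesses can only grow when she reports more neighbors. Thus her floor is a function $c_i(r'_i)$ with $c_i(r'_i)\le c_i(r_i)$.

We claim that her truthful utility is
$$U=\max\{c_i(r_i),\ v_i-p_i\}\ge0 .$$
This is immediate if she loses. If she wins, Lemma 2 gives $v_i\ge p_i$ and $H\le\rho v_i$. By (W2), every witness then bids less than $v_i$. So $c_i(r_i)\le v_i-p_i$, and the claim holds.

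Now consider any report of $i$. If she wins, her utility is $v_i-p_i$. If she loses and is not audited, it is $c_i(r'_i)$. If she is audited and passes, it is $v'_i-p_i\le v_i-p_i$. If she fails, it is $0$. None of these exceeds $U$. ∎

Next we show that the seller can afford the floors. Let $h^*$ be the minimum of $h_i$ over the activated agents. This is the revenue of IDM [11, 13].

**Lemma 4.** *The revenue of the $\varepsilon$-PVCG is at least $h^*$. In particular, the mechanism is WBB.*

*Proof.* A failed audit only increases the revenue, so assume that all audits are passed. Call the intervals
$$[0,P_1],\ [x_1,P_2],\ \dots,\ [x_{L-1},P_L]$$
the *gaps*. By Lemma 2, their interiors are disjoint, and every gap $[\alpha,\beta]$ has $\beta\ge\rho\alpha$. Their total length is
$$B=P_L-\sum_{l<L}(x_l-P_l)\ \ge\ P_1\ \ge\ h^* .$$
If each loser $i$ received $(v'_i-p_i)^+$, the revenue would be $B$. Let $E$ be the set of losers with $c_i>(v'_i-p_i)^+$. The actual revenue is at least $B-\sum_{i\in E}c_i$.

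Fix $i\in E$ and a set $S$ that attains $c_i$ in (3). Every $j\in S$ satisfies
$$v'_j/\rho\ \ge\ p_i+c_i\ >\ \max\{p_i,v'_i\}.\tag{4}$$

First, the bid of every $j\in S$ lies in a gap. By (W2), $v'_j<H/\rho\le x_L$. So if $v'_j$ lies in no gap, then $P_l<v'_j<x_l$ for some $l$. Since $P_l\ge h_{e_l}$, fact (F1) shows that $e_l$ is an ancestor of $j$. She bids more than $j$, so (W1) forces $e_l=i$. This contradicts $v'_j>v'_i$ in (4).

Second, each such bid accounts for its own part of the gaps. Let
$$I_j=[(1-\kappa)v'_j,\ (1+\kappa)v'_j].$$
The ratio of its endpoints is $\rho$. As $S$ is separated, the intervals $I_j$ have disjoint interiors. They lie above $h^*$, because $1-\kappa\ge1/\rho$ and $v'_j/\rho>p_i\ge h^*$. A gap $[\alpha,\beta]$ that contains $v'_j$ must contain the left half or the right half of $I_j$. Otherwise $\alpha>(1-\kappa)v'_j$ and $\beta<(1+\kappa)v'_j$, which gives $\beta<\rho\alpha$. The first gap also contains $[0,h^*]$. Therefore
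$$B\ \ge\ h^*+\kappa\sum_{j\in S}v'_j ,$$
and (3) gives $c_i\le w_{\mathrm{dep}(i)}(B-h^*)$.

Finally, (4) shows that $H>\max\{h_i,v'_i\}$. By (F1), every member of $E$ is an ancestor of a fixed highest bidder. By (F2), their depths are distinct. Hence $\sum_{i\in E}c_i\le B-h^*$, which proves the lemma. ∎

**Lemma 5.** *On a profile of depth at most $d$, the $\varepsilon$-PVCG audits at most $d-1$ agents. If $\varepsilon>0$ and $w_d>0$, it audits fewer than*
$$1+2\log_\rho\bigl(1+\sqrt{2\varepsilon/w_d}\bigr)$$
*agents.*

*Proof.* Every audited agent is a losing holder. By Lemma 2, she bids less than $H$ and is an ancestor of a fixed highest bidder. This gives the first bound.

For the second bound, let $i_1,\dots,i_K$ be the audited agents in order of depth. We may assume $K\ge2$. Let $b_t$ be the bid of $i_t$, let $b_0=0$, and put $g_t=b_t-p_{i_t}$. The audit rule and Lemma 2 give
$$g_t>c_{i_t}\ge0\qquad\text{and}\qquad b_t\ge\rho b_{t-1}+g_t.\tag{5}$$
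Let $J=\lfloor K/2\rfloor$, $S=\{i_{J+1},\dots,i_K\}$, and $V=b_{J+1}+\dots+b_K$. The set $S$ is separated by (5).

Fix $t\le J$. Every member $e_l$ of $S$ is a witness for $i_t$. Indeed, a holder outbids all her ancestors by (F2), which gives (W1). The agent $e_{l+1}$ gives (W2). For the agent $i_t$ and the set $S$, the first term in (3) is
$$b_{J+1}/\rho-p_{i_t}\ \ge\ g_t\ >\ c_{i_t}.$$
So the second term is at most $c_{i_t}$. Since the weights are nonincreasing, $g_t>w_d\kappa V$.

Iterating (5) up to $J$, and then from $J$ onward, gives
$$b_J>w_d\kappa V\,\frac{\rho^J-1}{\rho-1}\qquad\text{and}\qquad V\ge b_J\,\rho\,\frac{\rho^{K-J}-1}{\rho-1}.$$
Combining these inequalities, we obtain
$$(\rho^J-1)(\rho^{K-J}-1)<\frac{(\rho-1)^2}{w_d\kappa\rho}=\frac{(\rho+1)\varepsilon}{w_d}\le\frac{2\rho\varepsilon}{w_d}.$$
Put $X=\rho^{(K-1)/2}$. The left side is $(X-1)(\rho X-1)$ for odd $K$ and $(\sqrt\rho X-1)^2$ for even $K$. Both are at least $\rho(X-1)^2$. Thus $X<1+\sqrt{2\varepsilon/w_d}$, as required. ∎

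**Theorem 3.** *On all networks, the $\varepsilon$-PVCG is IR, WBB, AIC, and $(1-\varepsilon)$-efficient, and its revenue is at least that of IDM. Suppose that $\varepsilon d\ge1$, and choose $w_t=1/d$ for $t\le d$ and $w_t=0$ for $t>d$. Then the mechanism audits at most $\lceil\log_\rho(6\varepsilon d)\rceil$ agents on every profile of depth at most $d$.*

*Proof.* The first statement follows from Lemmas 2–4. For $\varepsilon d\ge1$ we have $(1+\sqrt{2\varepsilon d})^2\le(1+\sqrt2)^2\varepsilon d<6\varepsilon d$. By Lemma 5, the number of audits is an integer smaller than $1+\log_\rho(6\varepsilon d)$. ∎

**Remark.** The seller need not know $d$. Take $w_t=1/\log_2(t+1)-1/\log_2(t+2)$, so that $w_d=\Theta(1/(d\log^2d))$. For fixed $\varepsilon>0$, this single mechanism uses at most $\log_\rho d+O(\log\log d)$ audits on profiles of depth $d$, by Lemma 5.

Combining the upper and lower bounds gives the main result.

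**Corollary 1.** *The following hold for deterministic, IR, WBB, and AIC mechanisms.*

*(a) If $1/d\le\varepsilon<1$, then $k^*(d,\varepsilon)=\log_\rho(\varepsilon d)\pm O(1/\varepsilon)$, with an absolute implied constant.*

*(b) If $0\le\varepsilon\le1/d$, then $k^*(d,\varepsilon)=\Theta(d)$. Moreover, $k^*(d,0)=d-1$.*

*(c) With a fixed number $k\ge1$ of audits, the best ratio $\rho$ is $\Omega(d^{1/(k+1)})$ and $O(d^{1/k})$.*

*Proof.* Part (a) follows from Theorems 2 and 3, since $\ln\rho\ge\varepsilon$.

For (b), Lemma 5 gives $k^*\le d-1$, and Theorem 1 settles $\varepsilon=0$ and bounded $d$. The function $k^*$ is nonincreasing in $\varepsilon$. For large $d$, apply Theorem 2 with $\varepsilon'=1200e/d\le1/2$. It gives $k^*(d,\varepsilon)\ge1/(2\varepsilon')-1=\Omega(d)$.

For (c), let $d$ be large. Theorem 3 with $\rho=(6d)^{1/k}$ gives the upper bound. Theorem 2 with $\varepsilon=1/2$ rules out $\rho\le2$. For $\rho>2$, it gives $\rho^{k+1}\ge d/2400$. ∎

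The lower bounds do not extend to truthfulness in expectation. The next mechanism uses proportional sampling, as in [8].

> **The Lottery PVCG Mechanism:**
> Choose the winner and her payment as in the $0$-PVCG. Let $Q$ be the sum of the losers' participation rewards. If $Q>0$, draw one loser, choosing $i$ with probability $prwd_i/Q$. Audit her, and pay her $Q$ if she passes. The other losers receive nothing.

**Theorem 4.** *For every outcome of its lottery, the Lottery PVCG is efficient, IR, and WBB, and audits at most one agent. Truth-telling maximizes each agent's expected utility, whatever the others report.*

*Proof.* By Lemma 4 with $\varepsilon=0$, the winner pays at least $Q$, which gives WBB. She is a highest bidder and pays at most her bid. Losers never pay.

For any reports, a loser who does not overbid receives $prwd_i$ in expectation, and a loser who overbids receives nothing. So expected utilities coincide with the utilities in the $0$-PVCG, and Lemma 3 applies. ∎

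## 5 False-Name Attacks

In a false-name attack [5, 13], an agent creates replicas under unused names from $N$. The replicas are reachable only through her. Each of her identities may submit any bid and may inform her other identities and her neighbors. She collects the utility of all her identities. Following [13], replicas placed in series form a *Type 2* attack.

An audit of a replica compares its bid with its owner's valuation.

**Definition 8 (False-Name-Proofness with Audits).** An AIC mechanism is *false-name-proof (FNP)* if no attack in which all audited identities pass gives the attacker more utility than truthful reporting.

Floors are paid even to agents who bid zero, and a zero bid never fails an audit. This makes floors vulnerable to replicas. The next theorem shows that no other design avoids the difficulty. Its binomial inequality is familiar from Sybil-proof referral rewards [1, 6].

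**Theorem 5.** *Suppose a deterministic, IR, WBB, AIC, FNP, and $(1-\varepsilon)$-efficient mechanism audits at most $k$ agents on all profiles of depth at most $d\le n$. Then*
$$d\ \le\ (k+1)\bigl((k+1)\log_2\rho+2\log_2(k+1)+2\bigr).$$
*In particular, $k=\Omega(\sqrt d)$ for fixed $\varepsilon$. The bound holds even if FNP is required only against Type 2 attacks with one replica and zero bids.*

*Proof.* Put $K=k+1$ and $\mu=\lfloor\log_2(K^2\rho^K)\rfloor+2$, so that $2^{\mu-1}>K^2\rho^K$. It suffices to prove $d\le K\mu$. Suppose instead that $d\ge K\mu+1$.

Take a path as in Section 3, with $K$ blocks of $\mu$ intermediaries. In block $\ell\in\{0,\dots,k\}$, one raised agent bids $y_\ell=(\ell+1)\rho^\ell$ and the others bid $0$. Independently for each block, the raised agent has position $j$ with probability $2^{1-\mu}\binom{\mu-1}{j-1}$. Assign distinct names from $N$ to all positions uniformly at random. This lets us handle mechanisms that are not anonymous. With $y_{-1}=0$, we have $y_\ell-\rho y_{\ell-1}\ge1$ and $\rho y_k=K\rho^K$.

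Fix a block $\ell$ and the raised positions in the other blocks. For $1\le j\le t\le\mu$, replace block $\ell$ by $t$ agents who bid zero. Let $\varphi(j,t)$ be the amount received by the $j$-th of them, averaged over uniformly random distinct names. Lemma 1(a) gives $\varphi(1,1)\le K\rho^K$.

Let $t<\mu$. Start from a randomly named path whose block $\ell$ has $t+1$ zeros, and delete the $(j+1)$-th of them. The result is a uniformly named path whose block has $t$ zeros. Its $j$-th zero bidder can recreate the longer path by inserting one replica behind herself. Thus FNP gives
$$\varphi(j,t)\ge\varphi(j,t+1)+\varphi(j+1,t+1).$$
By induction and Pascal's identity,
$$\sum_{j=1}^{\mu}\binom{\mu-1}{j-1}\varphi(j,\mu)\ \le\ \varphi(1,1)\ \le\ K\rho^K .$$

Consequently, if the raised agent of block $\ell$ bids zero instead, her expected payment is at most $2^{1-\mu}K\rho^K<1/K$. This payment is nonnegative. By Lemma 1(b) and (c), it is at least $1$ whenever she is not audited at her raised bid. So she escapes an audit with probability less than $1/K$.

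By the union bound, all $K=k+1$ raised agents are audited on some profile. This is a contradiction. ∎

The attack on PVCG in [13] uses a replica that bids more than its owner's valuation. Once such bids are audited, no profitable attack remains.

**Theorem 6.** *The $0$-PVCG is FNP. Hence $d-1$ audits suffice for a deterministic, efficient, IR, WBB, AIC, and FNP mechanism.*

*Proof.* The truthful utility of agent $i$ is $(v_i-h_i)^+$. Consider any attack by $i$, and apply Lemma 2 to the resulting profile. The agents reachable without $i$ remain reachable when any one of her identities is removed. So each identity has price at least $h_i$.

A losing identity receives money only if it is some $e_l$ and passes its audit. It then receives the length of $[P_l,x_l]\subseteq[h_i,v_i]$. A winning identity contributes $v_i-P_L$. This is either nonpositive or the length of $[P_L,v_i]\subseteq[h_i,v_i]$. These intervals have disjoint interiors, so the attacker's total utility is at most $(v_i-h_i)^+$. ∎

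## 6 Discussions

Counting audits measures the distance between the weak and full incentive constraints of [13]. Among deterministic, IR, and WBB mechanisms, PVCG already uses the fewest audits that exact efficiency permits. Allowing any fixed fractional loss reduces the number from linear to logarithmic in the depth, and the $\varepsilon$-PVCG attains the optimum up to an additive constant depending on $\varepsilon$.

Two gaps remain. With a fixed number $k$ of audits, we place the exponent of the best ratio between $1/(k+1)$ and $1/k$ but do not determine it. For false-name-proof mechanisms with fixed $\varepsilon>0$, the number of audits lies between $\Omega(\sqrt d)$ and $d-1$, and we do not know its order.
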